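# COUNTING STEPS IS NOT ENOUGH: WHAT A TRUSTED REGISTER MUST REMEMBER TO RESUME PRIVATE SUMS FROM OLD CHECKPOINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An enclave running DP-SGD can resume from an old checkpoint if a trusted register remembers how much has been charged. We ask what the register must remember for private running sums, the primitive behind correlated-noise training. In our model each record enters one of $n$ steps, and the host knows which. A restore leaves the enclave with its seed, one sealed checkpoint, a step counter and $s$ further trusted bits, but no log.

At fixed privacy parameters, a counter alone gives optimal mean squared error $\Theta(\sqrt n)$ over all mechanisms, even if accuracy is required only under ordinary rollback. A polylogarithmic register reduces that error to polylogarithmic. The reason is a tight law of state continuity. For $\log^4 n\le s\le n$, an enclave that accepts every rollback can limit how often a step leaves and re-enters the execution to $\Theta((\log n/\log s)^2)$, and no further. In the same range, the optimal error of a Gaussian matrix mechanism behind a deterministic admission test is $\Theta(\log^4 n/\log^2 s)$. If accuracy is also required under arbitrary forks, polylogarithmic error needs a register of nearly linear size, and that size suffices.

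## 1 INTRODUCTION

A host can restart an enclave from any state that the enclave has ever sealed. State-continuity systems respond by accepting only the latest state (Parno et al., 2011; Angel et al., 2023; Jin et al., 2024), so losing that state ends the run. DP-ATTEST (Anonymous, 2026) does better for DP-SGD. Its register carries three counts, from which the accountant can be rebuilt after any older state is restored. Counts suffice because every step has independent noise, so the price of a fresh step does not depend on which checkpoint it continues.

Independent noise owes its accuracy to a secret sampler. When the host knows which records enter which step, as in federated learning, deployed systems instead use DP-FTRL, which releases running sums with correlated noise (Kairouz et al., 2021; Xu et al., 2023). Its mean squared error is $O(\log^2 n)$, against $\Theta(n)$ for independent noise.

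**The gap.** Correlated noise makes the price of a step depend on the shape of the execution, and a restore erases the enclave's knowledge of that shape. The natural repairs fail:

- If noise is keyed by step number, the host can alternate between a branch that contains a record and one that does not, and average the differences.
- If noise is keyed by branch, the host can fork many times and average the forks.
- If noise restarts after every restore, the error grows with the number of restores.

To our knowledge, it was not known whether any mechanism can recover from old checkpoints with a small register and small error.

**Our approach.** We treat the size of the register as a resource. Refusing every abandoned checkpoint takes linear space, but privacy needs less. It is enough that each abandoned step can be brought back only a few times. Our contributions, all for the model of Section 2, are:

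- **A tight law of state continuity.** A deterministic *landmark gate* accepts every rollback and limits each step to $O((\log n/\log s)^2)$ revivals, for $\log^4 n\le s\le n$. No randomised gate improves this order (Theorem 1).
- **Correlated noise that survives rollback.** Behind this gate, DP-FTRL has error $O(\log^4 n/\log^2 s)$. This is optimal among Gaussian matrix mechanisms with deterministic gates (Theorem 2).
- **An exponential separation from counters.** With only a monotone counter, the optimal error of any mechanism is $\Theta(\sqrt n)$ (Theorem 3).
- **A separation of rollback from forking.** A mechanism that is accurate under arbitrary forks has error $\Omega((n/s)^{1/4})$ once $n/s$ is large (Theorem 4).

Section 2 fixes the model, Section 3 gives the construction, and Section 4 gives the limits that apply to every mechanism. Section 5 discusses earlier work and scope. Proofs are in Appendix A.

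## 2 BACKGROUND AND THREAT MODEL

**Histories.** A run has at most $n$ steps, and each step leaves a checkpoint. For step $t$ the host chooses a parent $p(t)\in\{0,\dots,t-1\}$, where $0$ is the initial state. The resulting tree is the *history*. Write $u\preceq t$ if $u$ is an ancestor of $t$ or equals $t$. The *lineage* of $t$ is $\{u\ge1:u\preceq t\}$.

A *rollback history* has $p(t)\preceq t-1$ for every $t$. The host may undo any amount of work, any number of times, but never returns to abandoned work. A general history also allows forks.

Step $w$ *switches* at time $t$ if $\mathbf 1[w\preceq t]\ne\mathbf 1[w\preceq t-1]$. Its first switch is at $t=w$. Rollback histories are exactly those in which no step switches more than twice.

**Services.** A service has a secret random seed $\omega$ of any length, which determines its initial checkpoint $\sigma_0$ and payload $r_0$. The register holds the step number and a *payload* $r_t\in\{0,1\}^s$. On input $x_t\in\mathbb R^d$, the service either refuses, which ends the run, or computes
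$$(y_t,\sigma_t,r_t)=\Phi(\omega,\,t,\,r_{t-1},\,\sigma_{p(t)},\,x_t).$$
The map $\Phi$ is arbitrary, and checkpoints may have any size. The output $y_t$ estimates
$$S_t=\sum_{u\ge1,\ u\preceq t}x_u .$$
In training, $x_t$ is a sum of clipped gradients and $S_t$ determines the model. A *gate* is a service with no inputs or outputs. It *accepts* a history if it refuses none of its steps. A *word* is $\lceil\log(n+1)\rceil$ bits, and logarithms are binary.

**Trust assumptions.** The register is atomic and cannot be rewound. The host can neither read nor forge checkpoints, and cannot clone a live enclave. The service cannot demand a log or a second checkpoint.

**Attacker.** The host chooses parents and inputs adaptively and sees all outputs. At one step $w$ it offers two inputs with $\|x_w-x_w'\|_2\le1$, and the two worlds differ in which is used. Privacy must hold for *every* host.

Our constructions satisfy $\mu$-Gaussian differential privacy ($\mu$-GDP; Dong et al., 2022). This means that the two worlds are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$. For any fixed $\varepsilon>0$ and $\delta\in(0,1)$, a constant $\mu$ gives $(\varepsilon,\delta)$-DP.

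**Error.** The *error* on a class of histories is the supremum of $\mathbb E\|y_t-S_t\|_2^2/d$ over fixed histories in the class, inputs and steps. A refusal counts as infinite error. All error lower bounds use $d=1$, inputs in $\{0,1\}$ and non-adaptive hosts.

## 3 THE LANDMARK GATE

### 3.1 THE GATE AS A STATE MACHINE

Fix integers $B\ge2$ and $h$ with $B^h>n$. The *landmarks* of a time $t$ are
$$L(t)=\bigcup_{j=0}^{h-1}\Big\{c:\ B^j\text{ divides }c,\ \ \lfloor t/B^{j+1}\rfloor B^{j+1}\le c\le t\Big\}.$$
There are at most $Bh$ of them, they include $t$, and they thin out geometrically into the past. Let $t|_c$ be the largest $u\preceq t$ with $u\le c$.

Every checkpoint stores its own lineage. After step $t$, the payload lists the value $t|_e$ for every $c\in L(t)$ and every $e\in L(t|_c)$. This list includes $t|_c$ itself. The gate admits checkpoint $u$ as the parent of step $t+1$ if, for every $c\in L(t)$:

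- **(G1)** $u|_c\le t|_c$;
- **(G2)** $u|_e=t|_e$ for every $e\in L(t|_c)$ with $e\le u|_c$.

Under honest rollback, the part of the lineage before $c$ can only be shortened. Test (G1) checks that its endpoint retreats, and (G2) spot-checks what remains.

**Theorem 1 (the law of approximate continuity).** *Let $h\ge1$ and $J_h=1+h(h+1)/2$.*

*(a) If $B^h>n$, the landmark gate uses at most $(Bh)^2$ words and accepts every rollback history. In every history it accepts, each step switches at most $J_h$ times.*

*(b) Suppose $3\,(3600\,h^3(s+1))^h\le n$. Let a gate with an $s$-bit payload accept each rollback history with probability at least $2/3$. Then it accepts, with probability above $1/2$, some history in which a step switches more than $J_h$ times.*

*Hence, for large $n$ and $\log^4 n\le s\le n$, the smallest enforceable number of switches is $\Theta((\log n/\log s)^2)$.*

At $h=1$, part (b) says that accepting exactly the rollback histories takes $\Omega(n)$ bits. The theorem does not mention privacy, and it applies to any enclave that must accept old backups in this model.

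### 3.2 THE GUARANTEE, AND ITS PRICE

Let $\alpha_0\ge\alpha_1\ge\dots\ge0$ with $\alpha_0>0$. Define $\beta$ by the power series identity $(1-z)\alpha(z)\beta(z)=1$, and take norms over the first $n$ coefficients. Behind the landmark gate, release
$$y_t=S_t+\rho\sum_{u=1}^t\beta_{t-u}Z_u,\qquad \rho^2=J_h\|\alpha\|_2^2/\mu^2. \tag{1}$$
The $Z_u$ are independent standard Gaussian vectors read from the seed, and the checkpoint stores $S_t$. This is Toeplitz DP-FTRL noise with its variance multiplied by $J_h$. It depends only on the step number, so no restore can lose it.

A *gated matrix mechanism* is any service with two parts. The first is a deterministic gate that accepts all rollback histories. The second releases $y_t=S_t+\xi_t$, where $\xi$ is a centred Gaussian process that does not depend on the history or the inputs. Its covariance is arbitrary.

**Theorem 2 (correlated noise under rollback).**

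*(a) Mechanism (1) is $\mu$-GDP against every adaptive host. With $\alpha(z)=\beta(z)=(1-z)^{-1/2}$, its error on rollback histories is at most*
$$\frac{J_h}{\mu^2}\Big(1+\frac{1+\ln n}{\pi}\Big)^2 .$$

*(b) For large $n$ and $\log^4 n\le s\le n$, the smallest error on rollback histories of a $\mu$-GDP gated matrix mechanism with an $s$-bit payload is*
$$\Theta\Big(\frac{\log^4 n}{\mu^2\log^2 s}\Big).$$

Thus $n^{\gamma}$ bits, for any fixed $\gamma>0$, recover the $O(\log^2 n)$ error of a run with no restores. The payload depends only on the history, so it can be public.

The gate also fits write-ahead reservation. When the service reserves a window of steps, it writes the payload of the window's last step. A crash is then the same as a host that ignores the remaining outputs and rolls back, so no extra register operation is needed.

## 4 LIMITS FOR EVERY MECHANISM

In this section $\varepsilon>0$ and $\delta\in(0,1)$ are fixed, and constants may depend on them. The lower bounds allow nonlinear mechanisms, data-dependent noise and secret payloads.

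### 4.1 IS A MONOTONE COUNTER ENOUGH?

**Theorem 3 (counter only).** *Let $s=0$. For large $n$, every $(\varepsilon,\delta)$-DP service has error $\Omega(\sqrt n)$ on rollback histories. Some $\mu$-GDP service has error $O(\sqrt n/\mu^2)$ on all histories.*

The attack runs no uncounted step and feeds no input twice. It works because a checkpoint looks the same after an honest crash loop as it does among many concurrent forks.

### 4.2 WHAT DO FORKS COST?

**Theorem 4 (forks).** *There is a constant $c_0>0$ such that, for $1\le s\le c_0n$, every $(\varepsilon,\delta)$-DP service has error $\Omega((n/s)^{1/4})$ on the class of all histories. With a payload of $n$ words, some $\mu$-GDP service has error $O(\log^4 n/\mu^2)$ on that class.*

Table 1: Mean squared error at fixed privacy parameters. Privacy holds against every host in both columns.

| Payload | Accurate under rollback | Accurate under all forks |
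|---|---|---|
| none | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| $s$ bits, $\log^4 n\le s\le c_0n$ | $O(\log^4 n/\log^2 s)$, tight for gated matrix mechanisms | $\Omega((n/s)^{1/4})$ |
| $n$ words | $O(\log^2 n)$ | $O(\log^4 n)$ |

## 5 DISCUSSION

**What the results mean.** Unlimited sealed storage cannot replace memory that the host is unable to rewind. For polylogarithmic error, a counter is insufficient, a polylogarithmic register suffices for rollback, and forks need a nearly linear register.

**Relation to prior work.** The recovery requirement comes from DP-ATTEST, which treats independent noise. Takagi & Hasegawa (2026) observe that repeating a round can expose DP-FTRL's noise, and prevent it by enforcing a linear history. Jin et al. (2024) and Kirschte et al. (2026) stop averaging attacks by refusing stale state. Burke et al. (2025) support authorised rollback using authenticated metadata, which our model allows to be lost. Dwork et al. (2012) separate stateful from stateless query release on a static dataset.

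Space lower bounds are known for checking stack and memory transcripts exactly (Naor & Rothblum, 2009; Magniez et al., 2014). Theorem 1 gives the order of what remains enforceable when exact checking is out of reach.

Several ingredients are borrowed:

- Geometrically spaced landmarks are standard in streaming (Datar et al., 2002).
- The chain-rule arguments follow round elimination and information complexity (Miltersen et al., 1998; Bar-Yossef et al., 2004).
- The square-root noise is due to Fichtenberger et al. (2023), and dyadic blocks to Dwork et al. (2010) and Chan et al. (2011).
- The passage from few switches to low sensitivity is known from turnstile streams, where the count is called flippancy (Jain et al., 2023; Andersson et al., 2026). Our contribution is to enforce it for all steps with a small register.
- When the whole history is remembered, polylogarithmic error also follows from online matrix factorisation (Nikolov et al., 2026). We include a short heavy-path proof for completeness.

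**Implications.** An attested correlated-noise trainer that permits recovery must constrain the shape of its history as well as its length. The landmark gate does this with the register operations that the trainer already performs.

**Threats to validity.** The results are asymptotic, and nothing was implemented. They cover one participation per record and an ideal seed. The lower bounds assume that every step leaves a restorable checkpoint. They do not apply to a service that may stop until the host produces a complete authenticated log.

Two gaps remain. We do not know whether mechanisms outside the class of Theorem 2(b) can save logarithmic factors. For forks with a polylogarithmic payload, we place the exponent of $n$ only between $1/4$ and $1/2$.

## 6 CONCLUSION

Counts make DP-SGD recoverable. For private running sums without a log, a step count alone forces polynomial error. A small summary of the current lineage brings the error under rollback down to polylogarithmic, and the order of continuity it provides is optimal for its size. No comparably small register gives such accuracy under arbitrary forks.

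## A PROOFS

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and one result from the privacy literature.

**Gaussian composition** (Smith & Thakurta, 2022; Koskela et al., 2023). Suppose that, given the earlier releases, release $i$ has law $N(m_i,I)$ in one world and $N(m_i',I)$ in the other. If $\sum_i\|m_i-m_i'\|^2\le\mu^2$ on every transcript, then the interaction is $\mu$-GDP.

### A.1 PROOF OF THEOREM 1(a)

The size bound follows from $|L(\cdot)|\le Bh$. If $u\preceq t$, then $u|_c\le t|_c$ for every $c$, and $u|_e=t|_e$ for every $e\le u$. So rollback histories are accepted.

Fix a step $w$. For $0\le j<h$, let $c_j$ be the least multiple of $B^j$ that is at least $w$, so $w=c_0\le c_1\le\cdots$. For $0\le a\le n$, let $\operatorname{rank}(a)$ be the number of $j<h$ with $c_j\le a$. For $j\ge0$,
$$\operatorname{rank}(a)=j+1\quad\Longrightarrow\quad c_j\in L(a). \tag{2}$$
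Indeed, no multiple of $B^{j+1}$ lies in $[w,a]$. For $j=h-1$ this holds because $1\le w\le a<B^h$. Hence $\lfloor a/B^{j+1}\rfloor B^{j+1}<w\le c_j\le a$.

Consider the times $t$ of rank $j+1$, which are consecutive, and put $a_t=t|_{c_j}$. By (2), the gate tests $c=c_j$ before admitting step $t+1$. Since $c_j\le t$, we have $a_{t+1}=p(t+1)|_{c_j}$, and (G1) gives $a_{t+1}\le a_t$.

Suppose $w$ switches at time $t+1$. For any $e\ge w$ and any step $v$, we have $w\preceq v$ exactly when $w\preceq v|_e$. So $w$ is an ancestor of $a_t$ or of $a_{t+1}$, and therefore $a_t\ge w$.

Let $e$ be the largest $c_i\le a_t$. By (2), $e\in L(a_t)$. If $e\le a_{t+1}$, then (G2) gives $(t+1)|_e=t|_e$, which contradicts the switch. Hence $a_{t+1}<e\le a_t$, and $\operatorname{rank}(a_{t+1})<\operatorname{rank}(a_t)$.

The rank of $a_t$ starts at no more than $j+1$ and never rises, so these times contribute at most $j+1$ switches. Adding the switch at time $w$ gives $1+\sum_{j<h}(j+1)=J_h$. ∎

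### A.2 PROOF OF THEOREM 1(b)

Part (b) follows by averaging from the next lemma, since $2/3-1/10>1/2$.

**Lemma 5.** *For all $h\ge1$ and $s\ge0$ there are two distributions on histories of a common length at most $3(3600h^3(s+1))^h$, with these properties. The first is supported on rollback histories. Under the second, some step always switches more than $J_h$ times. The acceptance probabilities of any gate with an $s$-bit payload differ by at most $1/10$ between the two.*

*Proof.* Put $\bar s=s+1$ and $N=1800h^3\bar s$.

*Step 1: the distributions.* A *script* is a sequence of steps appended to a history. Its *base* is the step just before it, and each of its parents is the base or one of its own steps.

A level-$j$ script is a *body* followed by a *tail*. The body has marked steps $z_0,\dots,z_j$, where $z_j$ is its last step. Write $w=z_0$. The tail has $j+2$ steps and is one of three kinds:

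- In the *plain* tail, each step continues from the preceding one.
- In *descent $1$*, the parents are $z_j,z_{j-1},\dots,z_0$ and finally $w$.
- In *descent $0$*, the parents are $z_j,z_{j-1},\dots,z_0$ and finally $p(w)$.

We define random honest bodies $\mathcal B_j$ and attacking bodies $\mathcal A_j$. At level $0$, both are the single step $w$. Let $\mathcal H_j$ be $\mathcal B_j$ followed by a uniformly random tail.

For $j\ge1$, choose $k$ uniformly from $\{1,\dots,N\}$ and run independent level-$(j-1)$ scripts $Y_1,\dots,Y_N$ in succession. Every $Y_i$ with $i\ne k$ has law $\mathcal H_{j-1}$.

- In $\mathcal B_j$, the script $Y_k$ is $\mathcal B_{j-1}$ with the plain tail.
- In $\mathcal A_j$, the script $Y_k$ is $\mathcal A_{j-1}$ with descent $(j-1)\bmod2$.

The marks $z_0,\dots,z_{j-1}$ are inherited from $Y_k$. The two distributions of the lemma are $\mathcal B_h$ and $\mathcal A_h$, each followed by descent $1$. Script lengths are deterministic, with $\ell_0=3$ and $\ell_j=N\ell_{j-1}+j+2\le2N\ell_{j-1}$. This gives the length bound.

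*Step 2: their switches.* By induction, $z_0\preceq\dots\preceq z_j$ in $\mathcal B_j$, and $\mathcal B_j$ with any tail performs only rollbacks.

In $\mathcal A_j$, we have $w\preceq z_i$ exactly when $i$ is even. This is clear for $i=0$. For $i\ge1$, the mark $z_i$ descends from the last step of a descent of type $(i-1)\bmod2$, and that step has $w$ as an ancestor exactly when the type is $1$.

So the descent after $\mathcal A_j$ makes $w$ switch $j$ times within its first $j+1$ steps. Step $w$ also switches when it is created and at the end of the level-$0$ descent. The total is at least $2+\sum_{j=1}^hj>J_h$.

*Step 3: readers.* Fix the gate's seed. Let the gate record a refusal in one permanent extra payload bit and then continue arbitrarily. Let each checkpoint include the payload written with it. The gate's behaviour on a script then depends on the past only through the starting time and the base checkpoint.

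A *$\lambda$-bit reader* of a level-$j$ body computes
$$R_j=\psi_j(\sigma_{z_j}),\qquad R_i=\psi_i(R_{i+1},\sigma_{z_i})\quad(i=j-1,\dots,0),$$
where every $R_i$ has $\lambda$ bits. Put $X=(\sigma_{p(w)},\sigma_w)$.

The gate's payload during the first $j+1$ steps of a descent is an $\bar s$-bit reader. The last checkpoint of the descent is a function of $X$ and that reader's output $R_0$.

We claim that for every starting time, base checkpoint and $\lambda$-bit reader, the laws of $(X,R_0)$ under $\mathcal A_j$ and $\mathcal B_j$ are within total variation $D_j(\lambda)$, where
$$D_0=0,\qquad D_j(\lambda)=D_{j-1}(\lambda+\bar s)+6\sqrt{\lambda/(2N)}. \tag{3}$$
This implies $D_h(\bar s)\le6h\sqrt{h\bar s/(2N)}=1/10$. The final refusal bit is a function of $(X,R_0)$, so averaging over the seed then proves the lemma.

*Step 4: the reader forgets the chosen script.* The claim is trivial for $j=0$, so let $j\ge1$. The variable $E=(k,Y_1,\dots,Y_{k-1})$ has the same law in both bodies. It determines the starting time and base checkpoint of $Y_k$.

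Given $E$ and $Y_k$, the law of $R_j$ depends on $Y_k$ only through its last checkpoint $e$. Call this law $\kappa_E(\cdot\mid e)$. The kernel is the same in both bodies. Let $\nu_E$ be its average over $Y_k\sim\mathcal H_{j-1}$, and put
$$\mathrm{tv}(e)=\mathrm{TV}\big(\kappa_E(\cdot\mid e),\nu_E\big),\qquad \zeta=\sqrt{\lambda/(2N)}.$$

If all $N$ scripts have law $\mathcal H_{j-1}$, the chain rule gives $\sum_iI(Y_i;R_j\mid Y_{<i})\le\lambda$. Pinsker's and Jensen's inequalities then give $\mathbb E\,\mathrm{tv}(e)\le\zeta$. Each tail has probability $1/3$, so
$$\mathbb E\,\mathrm{tv}(e)\le3\zeta\quad\text{when $Y_k$ is $\mathcal B_{j-1}$ with any one fixed tail.} \tag{4}$$

*Step 5: the induction.* Given $E$, draw $R^*\sim\nu_E$ independently of $Y_k$. Let $R_0^*$ be the reader's output when $R^*$ replaces $R_j$. Define
$$\theta(e,r)=\min\{1,\ \kappa_E(r\mid e)/\nu_E(r)\}$$
on the support of $\nu_E$. Then $\nu_E(r)\theta(e,r)\le\kappa_E(r\mid e)$ and $\sum_r\nu_E(r)\theta(e,r)=1-\mathrm{tv}(e)$.

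Let $e^\downarrow$ be the last checkpoint obtained when the body of $Y_k$ is followed by descent $(j-1)\bmod2$. For any event $F$,
$$
\begin{aligned}
\Pr_{\mathcal A_j}[(X,R_0)\in F]
&\ge\mathbb E_{\mathcal A_{j-1}}\big[\theta(e^\downarrow,R^*)\,\mathbf 1_F(X,R_0^*)\big]\\
&\ge\mathbb E_{\mathcal B_{j-1}}\big[\theta(e^\downarrow,R^*)\,\mathbf 1_F(X,R_0^*)\big]-D_{j-1}(\lambda+\bar s)\\
&\ge\mathbb E_{\mathcal B_{j-1}}\big[\mathbf 1_F(X,R_0^*)\big]-3\zeta-D_{j-1}(\lambda+\bar s)\\
&\ge\Pr_{\mathcal B_j}[(X,R_0)\in F]-6\zeta-D_{j-1}(\lambda+\bar s).
\end{aligned}
$$
The subscript on each expectation names the body of $Y_k$. The first line uses $\nu_E\theta\le\kappa_E$.

For the second line, fix $E$ and $R^*$. Run the rest of the given reader in parallel with the gate's own reader. Together they form a $(\lambda+\bar s)$-bit reader of the level-$(j-1)$ body. The integrand is a $[0,1]$-valued function of $X$ and this reader's output, so the induction hypothesis applies.

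The third line is (4) for the descent. The fourth replaces $\nu_E$ by $\kappa_E(\cdot\mid e)$ and uses (4) for the plain tail. Since $F$ was arbitrary, the claim follows. ∎

**The asymptotic law.** Let $\log^4 n\le s\le n$. For the upper bound, take $B=\lfloor s^{1/8}/3\rfloor$ and the least $h$ with $B^h>n$. For large $n$, the payload has at most $(s^{1/4}/9)(2\log n)^3\le s$ bits, and $h=O(\log n/\log s)$.

For the lower bound, $1\le h\le\log n$ implies $3(3600h^3(s+1))^h\le s^{Ch}$ for an absolute constant $C\ge1$. So part (b) applies with $h=\lfloor\log n/(C\log s)\rfloor$ whenever this is positive. Otherwise $\log n/\log s<C$, and the trivial bound of one switch suffices. ∎

### A.3 PROOF OF THEOREM 2

**Part (a).** Refusals are determined by the host's own choices, so they reveal nothing. Apply the invertible causal filter $(1-z)\alpha(z)$ to the outputs. This gives the equivalent releases
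$$\tilde y_t=\sum_{u=1}^t\alpha_{t-u}(S_u-S_{u-1})+\rho Z_t .$$

Let $t_1<t_2<\cdots$ be the switches of the differing step $w$. Suppose $t_k$ is the last switch at or before $t$. Given the earlier releases, the means of $\tilde y_t$ in the two worlds differ by
$$(x_w-x_w')\sum_{i\le k}(-1)^{i-1}\alpha_{t-t_i}.$$
The terms alternate in sign and their magnitudes are nondecreasing in $i$. So the difference has norm at most $\alpha_{t-t_k}$.

Each stretch from one switch to the next therefore contributes at most $\|\alpha\|_2^2$ to the sum of squared differences. By Theorem 1(a), the total is at most $J_h\|\alpha\|_2^2=\mu^2\rho^2$ on every transcript. Gaussian composition gives $\mu$-GDP.

The error is at most $\rho^2\|\beta\|_2^2$. The coefficients of $(1-z)^{-1/2}$ are $\binom{2k}{k}4^{-k}$. They decrease and are at most $(\pi k)^{-1/2}$ for $k\ge1$. Their squared norm is thus at most $1+(1+\ln n)/\pi$. ∎

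**Part (b).** The upper bound is part (a) with the parameters of Section A.2. For the lower bound, take a $\mu$-GDP gated matrix mechanism with error $V$.

*Step 1: spread out the switches.* Let $G=\lfloor\sqrt n\rfloor$. Apply Lemma 5 with the largest $h$ whose length bound is at most $G$, and let $\ell$ be the common length. Put $n'=\ell G$. Choose independent times $T_k$, uniform on $\{(k-1)G+1,\dots,kG\}$.

Stretch a history of length $\ell$ as follows. Replace step $k$ by the run of steps $[T_k,T_{k+1})$, where $T_0=0$ and $T_{\ell+1}=n'+1$. Inside a run, each step continues from the preceding one. The parent of $T_k$ is the last step of run $p(k)$.

Stretching preserves rollback histories. For fixed $T$, the mechanism's gate induces an $s$-bit gate on the short histories. By Lemma 5, that gate accepts the attack with probability at least $0.9$.

By averaging, there is one short history whose stretch is accepted with probability at least $0.9$ over $T$, and in which a step $w$ switches $J=\Omega((\log n/\log s)^2)$ times. If no $h\ge1$ fits, then $\log n/\log s=O(1)$ and a one-step history has these properties.

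In the stretched history, the vector $\chi=(\mathbf 1[T_w\preceq t])_{t\le n'}$ is a sum of $J$ independent terms $\pm\mathbf 1_{[T_k,n']}$, one for each switch, with fixed signs.

*Step 2: privacy bounds their total variance.* Let $\Sigma$ be the covariance of $(\xi_1,\dots,\xi_{n'})$. Changing the input at step $T_w$ by $1$ shifts the output by $\chi$. So whenever the history is accepted, $\mu$-GDP forces $\chi$ into the range of $\Sigma$, with
$$\|\chi\|_*:=\|\Sigma^{-1/2}\chi\|_2\le\mu .$$
The indicator of any interval is such a shift in some rollback history. Hence $\Sigma$ is invertible, and every interval indicator has $\|\cdot\|_*$-norm at most $\mu$.

Let $\Delta=\chi-\chi'$, where $\chi'$ uses an independent copy of $T$. Then $\Pr[\|\Delta\|_*>2\mu]\le0.2$. Also, $\Delta$ is a sum of $J$ independent symmetric terms $\Delta_k$, each of norm at most $\mu$. Put $v=\mathbb E\|\Delta\|_*^2=\sum_k\mathbb E\|\Delta_k\|_*^2$. Expanding the fourth power gives $\mathbb E\|\Delta\|_*^4\le3v^2+\mu^2v$.

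If $v\ge40\mu^2$, the Paley–Zygmund inequality would give
$$\Pr[\|\Delta\|_*^2>4\mu^2]\ \ge\ \Pr[\|\Delta\|_*^2>v/10]\ \ge\ \frac{0.81}{3+1/40}\ >\ 0.2 .$$
Therefore $v<40\mu^2$.

*Step 3: accuracy bounds each variance from below.* Fix a switch $k$. Let $M$ be the $n'\times G$ matrix whose columns are the $G$ values of $\mathbf 1_{[T_k,n']}$, each minus their mean. Then $\|\Sigma^{-1/2}M\|_F^2=\frac G2\,\mathbb E\|\Delta_k\|_*^2$.

The rows of $M$ in window $k$ form the matrix $AP$. Here $A$ is the $G\times G$ lower-triangular matrix of ones, and $P$ is the centring projection. The same rows of $\Sigma^{1/2}$ have squared Frobenius norm at most $GV$. Writing $M=\Sigma^{1/2}\cdot\Sigma^{-1/2}M$ bounds the nuclear norm:
$$\|AP\|_{\rm nuc}^2\le GV\cdot\tfrac G2\,\mathbb E\|\Delta_k\|_*^2 .$$

The singular values of $A$ are $\big(2\sin\frac{(2i-1)\pi}{4G+2}\big)^{-1}\ge G/(\pi i)$ for $i=1,\dots,G$. The matrix $A-AP$ has rank one and norm at most $G$. So $\|AP\|_{\rm nuc}=\Omega(G\log G)$, and $\mathbb E\|\Delta_k\|_*^2=\Omega(\log^2 n/V)$.

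Summing over the $J$ switches and using $v<40\mu^2$ gives $V=\Omega(J\log^2 n/\mu^2)$. ∎

### A.4 THE LOWER BOUNDS IN THEOREMS 3 AND 4

**The probe.** A *probe* has $\ell=2m^2$ positions, divided into $m$ consecutive rounds of $2m$ positions. Each position receives an independent uniform input bit. Independently draw a uniform $i\in\{1,\dots,m\}$ and, for each round $k$, a uniform bijection $\pi_k$ from $\{1,\dots,2m\}$ to that round.

There are $2m$ *tracks*. Put $d_a=i$ for $a\le m$ and $d_a=i-1$ for $a>m$. In round $k$, track $a$ visits $\pi_k(1)$ if $k\le d_a$, and $\pi_k(a)$ otherwise. The parent of a visited position is the preceding position on its track. First-round positions and unvisited positions are children of the root.

The position $w=\pi_i(1)$ lies on exactly the first $m$ tracks. Let $U^a$ be the sequence of (position, bit) pairs along track $a$.

**Lemma 6.** *For every function $g$ with values in $[-1,1]$,*
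$$\mathbb E\Big(\frac1m\sum_{a\le m}g(U^a)-\frac1m\sum_{a>m}g(U^a)\Big)^2\le\frac{16}{m}.$$

*Proof.* Given $i$, each $U^a$ has independent uniform coordinates. Also, $U^1$ is independent of $i$. Let $M_k=\mathbb E[g(U^1)\mid U^1_{\le k}]$. Martingale increments are orthogonal, so $\mathbb E(M_i-M_{i-1})^2\le1/m$.

Take either group of $m$ tracks, with common value $d_a=b$, and condition on $i$ and $U^1_{\le b}$. Then $g(U^a)-M_b=f(U^a_{>b})$ for a single function $f$ of mean zero and variance at most one.

For two distinct tracks in the group, the later rounds are independent of each other. In each such round the two tracks occupy uniformly random distinct positions, with independent bits. The conditional expectation operator from one track's coordinate to the other's is symmetric. It has eigenvalue $1$ on constants, and its other eigenvalues are $-1/(2m-1)$ and $0$. The tensor product of these operators therefore has norm at most $1/(2m-1)\le1/m$ on mean-zero functions.

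So each pairwise covariance is at most $1/m$, and the group average is within $\sqrt{2/m}$ of $M_b$ in $L^2$. By the triangle inequality, the two averages are within $(2\sqrt2+1)/\sqrt m\le4/\sqrt m$ of each other. ∎

Put $\eta=(1-\delta)/(1+e^\varepsilon)$. Under $(\varepsilon,\delta)$-DP, any guess of one uniform input bit, given the history and all other inputs, is wrong with probability at least $\eta$.

**Lemma 7.** *Run an $(\varepsilon,\delta)$-DP service on a probe, possibly interleaved with other steps that are independent of the probe. Suppose there is a random variable $E$ such that:*

*(i) the last output on each track $a$ equals $f(E,U^a)$, for one function $f$;*

*(ii) the joint law of $E$ and the probe is within total variation $\eta/4$ of the product of its marginals.*

*If each of these outputs has mean squared error at most $V$, then $1+4\sqrt{V/\eta}\ge\sqrt{\eta m/228}$.*

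*Proof.* Let $e_a$ be the error of the last output on track $a$. By (i), it is a function of $(E,U^a)$. Put $\tau=1+4\sqrt{V/\eta}$, and let $[\cdot]$ denote clipping to $[-\tau,\tau]$. A host that knows every input except $x_w$ can compute
$$W=\frac1m\sum_{a\le m}[e_a+x_w]-\frac1m\sum_{a>m}[e_a].$$
Let $D$ be the same expression with the term $x_w$ removed. Let $\phi$ be the fraction of $a\le m$ with $|e_a|\le\tau-1$. Then $W=D$ if $x_w=0$, and $W\ge D+\phi$ if $x_w=1$.

Chebyshev's inequality gives $\mathbb E(1-\phi)\le\eta/16$, so $\Pr[\phi<3/4]\le\eta/4$. Under the product law, Lemma 6 applies for each value of $E$ and gives $\Pr[|D|\ge3/8]\le114\tau^2/m$. By (ii), the true probability is larger by at most $\eta/4$.

The guess $\mathbf 1[W\ge3/8]$ is therefore wrong with probability at most $\eta/2+114\tau^2/m$. This must be at least $\eta$, which proves the lemma. ∎

Thus $V=\Omega(m)$ once $m$ exceeds a constant.

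**Counter only.** Let $s=0$. By induction along a lineage, the output at a step is a function of $\omega$, the lineage and the inputs on it.

Every increasing sequence $u_1<\dots<u_k$ is a lineage in some rollback history. To see this, put $u_0=0$, set $p(u_j)=u_{j-1}$, and set $p(t)=t-1$ at all other steps. Hence a finite error bound $V$ on rollback histories holds on every lineage of the probe, and the service almost surely refuses none of them.

Lemma 7, with $E=\omega$ and $m=\lfloor\sqrt{n/2}\rfloor$, gives $V=\Omega(\sqrt n)$. ∎

**Eliminating the payload.** Let $s\ge1$, and suppose the error on all histories is $V<\infty$. Put $N=\lceil8s\ell/\eta^2\rceil$. Interleave $N$ independent probes $P_1,\dots,P_N$, running position $k$ of probe $j$ as step $(k-1)N+j$.

Let $\Pi=(r_0,r_N,\dots,r_{(\ell-1)N})$, which has $s\ell$ bits, and let $E_j=(\omega,\Pi,P_1,\dots,P_{j-1})$.

Every payload that probe $j$ reads is a function of $E_j$. For $j=1$, these payloads are $\Pi$. In general, the payloads read by probe $j$, together with $P_j$ and $\omega$, determine all of its checkpoints and all the payloads it writes. The payloads it writes are exactly those read by probe $j+1$.

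Define $f(E_j,U)$ by running $\Phi$ along the sequence $U$ with those payloads, with value $0$ if $\Phi$ refuses. This gives condition (i) for probe $j$.

Since $P_j$ is independent of $(\omega,P_{<j})$, the chain rule gives
$$\sum_{j=1}^N I(P_j;E_j)=\sum_{j=1}^N I(P_j;\Pi\mid\omega,P_{<j})\le s\ell .$$
For some $j$, Pinsker's inequality bounds the distance in (ii) by $\sqrt{s\ell/(2N)}\le\eta/4$.

The history has $N\ell=O(sm^4)$ steps, so we can take $m=\Theta((n/s)^{1/4})$. Lemma 7 gives $V=\Omega((n/s)^{1/4})$ once $n/s$ exceeds a constant. ∎

### A.5 THE UPPER BOUNDS IN THEOREMS 3 AND 4

The *depth* of a step is the size of its lineage. A *level-$j$ block* consists of a step $v$ whose depth is a positive multiple of $2^j$, together with its $2^j-1$ nearest ancestors. Its noisy sum is the sum of its inputs plus $\rho_jZ_{v,j}$, where the $Z_{v,j}$ are independent standard Gaussian vectors read from the seed.

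Checkpoints store their lineage and its inputs. Each output is the total of the noisy sums in a partition of the lineage into blocks. The partition depends only on the history.

Suppose each partition has at most $k_j$ blocks of level $j$. Suppose also that, over the whole run, each step lies in at most $m_j$ distinct level-$j$ blocks that are used. Summing over the levels in use, put
$$Q=\sum_j\sqrt{m_jk_j},\qquad \rho_j^2=\frac{Q}{\mu^2}\sqrt{m_j/k_j}.$$
Reveal each noisy sum when it is first used. The outputs are functions of these releases, and $\sum_jm_j/\rho_j^2=\mu^2$. So Gaussian composition gives $\mu$-GDP. The error is at most $\sum_jk_j\rho_j^2=Q^2/\mu^2$.

**Counter only.** Choose $j_0$ with $\sqrt n\le2^{j_0}<2\sqrt n$. At depth $D$, put
$$D_j=\max\{0,\ (\lfloor D/2^j\rfloor-1)2^j\}\qquad(j\ge j_0).$$
Cover the depths in $(D_{j+1},D_j]$ with at most two level-$j$ blocks. Cover $(D_{j_0},D]$ with fewer than $4\sqrt n$ single steps, for which $m_0=1$.

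For $j\ge j_0$, a level-$j$ block is used only if its last step has at least $2^j$ descendants. Distinct level-$j$ blocks containing a given step end at the same depth, so those sets of descendants are disjoint. Hence we may take $m_j=n/2^j$, and
$$Q\le2n^{1/4}+\sum_{j\ge j_0}\sqrt{2n/2^j}=O(n^{1/4}).$$
The error is $O(\sqrt n/\mu^2)$. ∎

**A payload of $n$ words.** Store the whole history in the register. Let $W_t(u)$ be the size of the subtree of $u$ at time $t$. Consider a block that ends at $v$ and whose first step has parent $u$. Call it *heavy* at time $t$ if $W_t(v)>\frac23W_t(u)$.

Start from the partition given by the binary expansion of the depth. Repeatedly halve every block of positive level that is not heavy.

The subtree size falls by a factor of at least $3/2$ across each block that is not heavy. So a lineage contains at most $\log_{3/2}(n+1)$ such blocks at each level, and $k_j\le1+2\log_{3/2}(n+1)$.

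All level-$j$ blocks containing a given step share the same $u$, and their last steps have disjoint subtrees. Suppose the block ending at $v$ is heavy at time $t$, and a different one is heavy at time $t'\ge t$. Then
$$\tfrac23W_t(u)<W_t(v)\le W_{t'}(v)<\tfrac13W_{t'}(u),$$
so $W(u)$ has more than doubled. Hence $m_j\le1+\log(n+1)$ for $j\ge1$, and $m_0=1$. There are $O(\log n)$ levels, so $Q=O(\log^2 n)$ and the error is $O(\log^4 n/\mu^2)$. ∎
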